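# Asymptotic decoupling of the minimax risk in mixed-effects models with weakly dependent predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixed-effects forests and boosters hand a longitudinal problem to a learner designed for independent observations. We identify an independent-data problem with the same minimax risk. Consider $n$ subjects with a fixed number of visits and a smooth within-subject likelihood. Let the regression function lie in a bounded class with entropy $O(n\tau^2)$ at every scale proportional to $\tau$, where $\tau\to0$ and $n\tau^2\to\infty$. Suppose that the predictors at two visits have $\chi^2$-information $o(n\tau^2)$ and seldom fall together into rare sets. We prove that the minimax squared $L_2$ risk equals that of an experiment in which each measurement comes from a separate subject whose other mean responses are known. Equality holds up to $o(\tau^2)$ and an arbitrarily small relative change in $n$, so no constant factor is lost. The functions need not be smooth and the class need not be convex. Tree ensembles, non-Gaussian random effects and binary outcomes are covered. In Gaussian models the equivalent problem is ordinary regression, with precisions given by the diagonal of the inverse covariance matrix. In general, Fisher information does not determine the answer: two random-intercept models with the same information can have risks on classes of trees that differ by any prescribed factor. The condition $o(n\tau^2)$ cannot be relaxed to $O(n\tau^2)$.

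**Keywords:** Longitudinal data, Minimax risk, Mixed model, Random effects, Reverse hypercontractivity, Tree ensembles

## 1 Introduction

Many machine-learning methods for repeated measurements share one design. They subtract predicted random effects from the responses and pass the result to a learner that treats the observations as independent (Sela and Simonoff 2012; Hajjem et al. 2014). Olaniran et al. (2026) develop this design for extreme gradient boosting, predicting the random effect of a held-out measurement from the subject's other measurements. They prove that the variance components are estimated consistently if the fixed effect is. They leave open the extension of independent-data boosting theory to their procedure.

Behind that problem is a question about all such methods. Is learning from longitudinal data equivalent to learning from some independent sample, and if so, which one? Convergence rates cannot answer it. With a fixed number of visits, discarding all but one measurement per subject usually preserves the rate. The benefit of modelling the random effects then lies entirely in the constant, and for tree ensembles that constant is unknown even with independent data.

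We compare the two problems without computing the risk of either. Under the assumptions of Section 3.1, we obtain four results.

1. The mixed model has the same minimax risk, to first order, as a *decoupled* experiment with one independent record for every measurement (Theorem 1).
2. An estimator that reaches a given accuracy with very small probability can be converted into one that reaches almost the same accuracy in expectation (Theorem 2). This is what allows constants to be compared.
3. Under a stronger dependence condition, estimators without subject labels face independent sampling from the marginal model (Theorem 3). In Gaussian models with independent predictors, one leave-one-visit-out adjustment of the responses recovers the full value of the labels (Proposition 1).
4. The decoupled experiment cannot be replaced by a Gaussian one with the same Fisher information, and the order of our $\chi^2$ condition is sharp (Propositions 2 and 3).

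Earlier work is discussed in Section 2. The experiments are defined in Section 3 and the results are stated in Section 4. Sections 5 and 6 discuss their scope. All proofs are in Appendix A.

## 2 Related work

**Efficient smoothing of clustered data.** Lin and Carroll (2000) found that conventional kernel estimating equations gain nothing from within-subject correlation. Wang (2003) obtained a gain by using residuals from the other visits, with a variance governed by the diagonal of the inverse covariance matrix. Lin and Carroll (2006) extended this device to general likelihoods, and Chen et al. (2008) studied linear minimax efficiency. These papers are the closest precedents for our decoupled experiment. They concern local smoothing of smooth functions.

**Minimax rates under dependence.** Yang (2001) obtained rates for general classes with dependent Gaussian errors. Rates for sparse linear mixed models are given by Li et al. (2022), and rates for neural networks with repeated measurements by Li (2026). These results hold up to constant or logarithmic factors.

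**Equivalence of experiments.** Le Cam equivalence with Gaussian experiments preserves constants (Brown and Low 1996; Grama and Nussbaum 1998), but it can fail for rough functions (Brown and Zhang 1998). For functions with jumps, even parametric limit theory depends on the whole error distribution (Ibragimov and Has'minskii 1981).

**Contribution of this work.** Theorem 1 applies to all estimators and imposes only boundedness and an entropy condition on the class. It covers classes for which Gaussian approximation gives the wrong answer. The proof replaces subjects one at a time, as in Lindeberg's method (Chatterjee 2006; Korada and Montanari 2011). Here the method is applied multiplicatively to a success probability, and only interactions between visits are expanded. The contribution of each single visit is kept exactly. Theorem 2 adapts the use of reverse hypercontractivity in strong converses (Liu et al. 2018), which descends from Ahlswede et al. (1976). Theorem 3 uses the broken-sample formula of Bai and Hsing (2005) and Jiao et al. (2025).

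## 3 Methods

### 3.1 Model specification

Subjects are independent and identically distributed, and each has $m\ge2$ visits. A subject has predictors $\mathbf x=(x_1,\dots,x_m)$ in an arbitrary measurable space, further design variables $z$, and responses $\mathbf y\in\mathbb R^m$. Given $(\mathbf x,z)$, the responses have density

$$p(\mathbf y\mid\boldsymbol\theta,z),\qquad \boldsymbol\theta=f(\mathbf x):=(f(x_1),\dots,f(x_m)),\tag{1}$$

in which the random effects have been integrated out. The unknown $f$ belongs to a class $\mathcal F$ of functions with values in a compact interval $\Theta$.

Let $\mu_j$ be the law of $x_j$, let $\mu=m^{-1}\sum_j\mu_j$, and let $\|\cdot\|$ be the norm of $L_2(\mu)$. The design law, the likelihood and $\mathcal F$ may change with $n$. The number $m$, the interval $\Theta$ and the constants below do not. The design law and the likelihood are treated as known; Corollary 2 relaxes the latter.

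**Assumption 1** The following hold uniformly in $\boldsymbol\theta\in\Theta^m$ and $z$.

(i) $\mathbb E_{\boldsymbol\theta}(y_j\mid z)=\theta_j$, and $\mathbb E_{\boldsymbol\theta}(e^{c|\mathbf y|}\mid z)\le C$ for some $c,C>0$.

(ii) The density is positive and three times continuously differentiable in $\boldsymbol\theta$. The envelope
$$\Lambda_{\boldsymbol\theta}=\max_{0\le|\alpha|\le3}\ \sup_{\boldsymbol\theta'\in\Theta^m}\frac{|\partial^\alpha p(\mathbf y\mid\boldsymbol\theta',z)|}{p(\mathbf y\mid\boldsymbol\theta,z)}$$
satisfies $\mathbb E_{\boldsymbol\theta}(\Lambda_{\boldsymbol\theta}^r\mid z)\le C_r$ for every $r\ge1$.

**Example 1** The *additive model* is
$$\mathbf y=f(\mathbf x)+\mathbf u,\qquad \mathbf u=\mathbf Z\mathbf b+\boldsymbol\varepsilon,\qquad\boldsymbol\varepsilon\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I).\tag{2}$$
Here $\mathbf Z$ is a bounded function of $z$, and $\mathbf b$, $\boldsymbol\varepsilon$ and $(\mathbf x,z)$ are independent. The random effect $\mathbf b$ may have any centred law with an exponential moment. The likelihood ratio for a shift $\mathbf t$ is $\mathbb E[\exp\{\mathbf t^\top\boldsymbol\varepsilon/\sigma^2-|\mathbf t|^2/(2\sigma^2)\}\mid\mathbf u,z]$, so Assumption 1(ii) follows from Jensen's inequality.

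Logistic and probit random-intercept models also satisfy Assumption 1 when parametrised by their marginal means, with $\Theta\subset(0,1)$. Their likelihoods are smooth and positive on a finite sample space.

**Assumption 2** There is $\tau=\tau_n\to0$ with $H:=n\tau^2\to\infty$ such that, for every $\gamma>0$, $\mathcal F$ has a $\gamma\tau$-net of log-cardinality $O(H)$.

For Hölder balls of any smoothness $s>0$ on $[0,1]^d$, one may take $\tau=n^{-s/(2s+d)}$. For $\Theta$-valued tree ensembles with $d$ predictors, bounded leaf weights and $K$ leaves in total, one may take $\tau^2=K\log(dn)/n$, provided this tends to zero. For many classes, the smallest admissible $\tau^2$ is the order of the minimax risk (Yang and Barron 1999).

**Assumption 3** For $j\ne l$, the pair $(x_j,x_l)$ has a density $q_{jl}$ with respect to $\mu_j\otimes\mu_l$, and:

(i) $\iint q_{jl}^2\,d\mu_j\,d\mu_l=o(H)$;

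(ii) for every $t>0$, $\sup\{\mathbb P(x_j\in S,\,x_l\in S'):\mu_j(S),\mu_l(S')\le t\tau^2\}=o(\tau^2)$.

By the Cauchy–Schwarz inequality, both parts hold for every fixed design with square-integrable $q_{jl}$. They also hold in any dimension if $\sup q_{jl}=o\{\min(H,\tau^{-2})\}$. This includes predictors drawn independently at each visit, as in the simulations of Olaniran et al. (2026).

### 3.2 The decoupled experiment

Fix a known *anchor* $g\in\mathcal F$. A *record of visit $j$* is a subject generated from (1), except that
$$\theta_j=f(x_j),\qquad\theta_l=g(x_l)\quad(l\ne j).$$
Only one measurement in a record involves the unknown function. The others are informative about the subject's random effect. We compare three experiments, each consisting of independent *units*.

- In the **mixed** experiment, a unit is a subject from (1).
- In the **decoupled** experiment, a unit is $m$ independent records, one for each visit.
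- In the **marginal** experiment, a unit is $m$ independent pairs $(x_j,y_j)$, each with its marginal law under (1).

For $\mathcal G\subset\mathcal F$, the minimax risks $\inf_{\hat f}\sup_{f\in\mathcal G}\mathbb E\|\hat f-f\|^2$ from $n'$ units are denoted by $R_{n'}(\mathcal G)$, $R^g_{n'}(\mathcal G)$ and $R^{\rm marg}_{n'}(\mathcal G)$, respectively. Sample sizes are rounded down. Estimators may be randomised, and are truncated to $\Theta$.

In the additive model, a record is equivalent to $(\mathbf x,z,y_j,\mathbf u_{-j})$. The anchor is then irrelevant, and we write $R^{\rm dec}$ for $R^g$. If $\mathbf u$ is Gaussian with covariance $\mathbf V=\mathbf V(z)$, subtracting $\mathbb E(u_j\mid\mathbf u_{-j},z)$ from $y_j$ reduces a record by sufficiency to $(x_j,w_j,\tilde y_j)$, where

$$\tilde y_j=f(x_j)+\mathcal N(0,w_j^{-1}),\qquad w_j=(\mathbf V^{-1})_{jj}.\tag{3}$$

### 3.3 The amplification algorithm

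The following procedure applies in all three experiments. The squared error of a function $a$ on a unit is $m^{-1}\sum_j\{y_j-a(x_j)\}^2$. In the decoupled experiment, $(x_j,y_j)$ is taken from the record of visit $j$.

**Algorithm 1** Resample and validate

*Require:* a base estimator that uses $n'$ units; a sample of $n'+\delta n$ units; a probability $t$; a number of runs $L$.

1. Form a main sample of $n'$ units and two auxiliary samples of $\delta n/2$ units.
2. On the first auxiliary sample, choose a pilot $f_0$ by least squares over a $\tau$-net of $\mathcal F$.
3. Repeat $L$ times, each time starting from the original main sample: replace each unit independently, with probability $t$, by a unit simulated under $f_0$, and run the base estimator.
4. Among $f_0$ and the $L$ outputs, return the function with the least squared error on the second auxiliary sample.

## 4 Theoretical properties

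### 4.1 Decoupling of the minimax risk

For a constant $A$, let
$$\mathcal F_g=\{f\in\mathcal F:\|f-g\|\le A\tau\},\qquad R^*_{n'}=\sup_{g\in\mathcal F}R^g_{n'}(\mathcal F_g).$$
Localisation is needed because, outside additive models, the information in a record depends on the means at the other visits.

**Theorem 1** (Decoupling) *Under Assumptions 1–3, for every $\delta\in(0,1)$ and every sufficiently large fixed $A$,*
$$R^*_{(1+\delta)n}-o(\tau^2)\ \le\ R_n(\mathcal F)\ \le\ R^*_{(1-\delta)n}+o(\tau^2).$$

**Corollary 1** (Additive models) *In model (2), under Assumptions 2 and 3, for every $\delta\in(0,1)$,*
$$R^{\rm dec}_{(1+\delta)n}(\mathcal F)-o(\tau^2)\ \le\ R_n(\mathcal F)\ \le\ R^{\rm dec}_{(1-\delta)n}(\mathcal F)+o(\tau^2).\tag{4}$$
*For Gaussian random effects, $R^{\rm dec}$ is the minimax risk in the independent regression model (3).*

Suppose that $R^{\rm dec}_n$ has order $\tau^2$ and that $\limsup_n R^{\rm dec}_{(1-\delta)n}/R^{\rm dec}_{(1+\delta)n}\to1$ as $\delta\to0$. Then (4) gives $R_n/R_n^{\rm dec}\to1$, whether or not the leading constant is known.

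**Corollary 2** (Unknown likelihood) *Let Assumptions 2 and 3 hold. Suppose the likelihood is known only to lie in a family that satisfies Assumption 1 uniformly. Suppose also that this family has an $n^{-2}$-net of log-cardinality $o(H)$ for total variation distance, maximised over $(\boldsymbol\theta,z)$. Then one estimator attains the upper bound of Theorem 1 for every member of the family.*

This covers Gaussian variance components in a compact set with $\sigma^2$ bounded away from zero, if $\log n=o(H)$. It covers a centred random intercept with an unknown law on a fixed bounded interval if $\log^2n=o(H)$, because normal location mixtures of this kind have $L_1$ entropy $O(\log^2n)$ at radius $n^{-2}$ (Ghosal and van der Vaart 2001).

### 4.2 From rare success to small risk

**Theorem 2** (Amplification) *Let Assumptions 1 and 2 hold, and consider any of the three experiments. For $\delta,\eta\in(0,1)$ there are $c>0$ and $n_0$ such that the following holds for all $n\ge n_0$, $n'\le n$, $r\ge0$, $\mathcal G\subset\mathcal F$ and all anchors. If an estimator $\hat a$ based on $n'$ units satisfies*
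$$\inf_{f\in\mathcal G}\mathbb P_f(\|\hat a-f\|^2\le r)\ge e^{-cH},$$
*then Algorithm 1, with suitable $t$ and $L$, returns $\hat f$ with*
$$\sup_{f\in\mathcal G}\mathbb E_f\exp\{cn(\|\hat f-f\|^2-r-\eta\tau^2)\}\le1.\tag{5}$$

Let $f\in\mathcal G$, and suppose the input has law $\mathbb Q$ in place of its nominal law $\mathbb P_f$. The variational formula for Kullback–Leibler divergence and (5) give
$$\mathbb E_{\mathbb Q}\|\hat f-f\|^2\le r+\eta\tau^2+\frac{\mathrm{KL}(\mathbb Q\,\|\,\mathbb P_f)}{cn}.\tag{6}$$
A divergence of size $o(H)$ is therefore harmless, even if it tends to infinity.

### 4.3 The value of subject labels

Call an estimator *blind* if it sees, for each visit $j$, only the list of the $n$ pairs $(x_j,y_j)$, with the $m$ lists shuffled independently. Let $R_n^{\rm blind}$ be the minimax risk among such estimators. For random elements $U,U'$, write $\chi(U;U')=1+\chi^2(P_{U,U'}\|P_U\otimes P_{U'})$.

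**Theorem 3** (Blind estimators) *Let Assumptions 1 and 2 hold, and suppose that*
$$\sup_{f\in\mathcal F}\max_{j\ge2}\chi\big((x_j,y_j);(x_l,y_l)_{l<j}\big)=o(H/\log n).$$
*Then, for every $\delta\in(0,1)$,*
$$R^{\rm marg}_{(1+\delta)n}(\mathcal F)-o(\tau^2)\le R_n^{\rm blind}(\mathcal F)\le R^{\rm marg}_{(1-\delta)n}(\mathcal F)+o(\tau^2).$$

**Example 2** Take a Gaussian random intercept of variance $D$, predictors that are independent and identically distributed across visits, and $\log n=o(H)$. The dependence measure in Theorem 3 is then a finite constant. For every class satisfying Assumption 2, the blind and labelled problems are equivalent, in the sense of (4), to regression with $mn$ independent observations. The respective noise variances are
$$\sigma^2+D\qquad\text{and}\qquad\sigma^2+\frac{\sigma^2D}{\sigma^2+(m-1)D}.$$
The second is at most $\sigma^2m/(m-1)$, however large $D$ is. For $\sigma^2=0.25$, $D=0.5$ and $m=14$, the two values are $0.75$ and $0.269$.

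In the Gaussian case, the labels are needed only to compute offsets. Let $\mathbf W=\mathbf V^{-1}$. For a pilot $g$ and intercepts $\alpha_l$, define
$$\tilde y_j=y_j+\sum_{l\ne j}\frac{W_{jl}}{W_{jj}}\{y_l-g(x_l)-\alpha_l\}.\tag{7}$$
This subtracts from $y_j$ the best linear predictor of its random part, computed from the residuals at the other visits.

**Proposition 1** (One offset update suffices) *In model (2), let $\mathbf u$ be Gaussian with fixed covariance $\mathbf V$, and let $x_1,\dots,x_m$ be independent. Let Assumption 2 hold with $\log n=o(H)$, and fix $\delta,\eta\in(0,1)$. One can compute $g$ and the $\alpha_l$ from $\delta n/2$ subjects, and apply a blind estimator to the pairs $(x_j,\tilde y_j)$ of the remaining subjects, so that the maximum risk is at most $R^{\rm dec}_{(1-\delta)n}(\mathcal F)+\eta\tau^2$ for large $n$.*

### 4.4 Sharpness

**Proposition 2** (Fisher information does not determine the risk) *In model (2), let the predictors be independent and uniform on $[0,1]$, and let the random effect be a centred, bounded, non-degenerate intercept. There is a Gaussian random-intercept model with the same Fisher information matrix. For every $B$, there are classes of single trees satisfying Assumption 2 on which, for large $n$, the Gaussian model has minimax risk of order $\tau^2$ and at least $B$ times that of the given model.*

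**Proposition 3** (The dependence threshold) *For every $B$, there is a Gaussian random-intercept example satisfying Assumptions 1, 2 and 3(ii), with $\iint q_{jl}^2\,d\mu_j\,d\mu_l=H$, in which $R_n(\mathcal F)$ has order $\tau^2$ and $R_n(\mathcal F)\ge B\,R^{\rm dec}_{n/2}(\mathcal F)$ for large $n$.*

## 5 Discussion

**Interpretation.** The lower bound in Theorem 1 applies to every procedure, including joint likelihood methods such as that of Sigrist (2022). In the setting of Proposition 1, joint estimation has no first-order minimax advantage over offsets followed by a suitable learner for independent data. Proposition 2 shows why the general answer must retain the whole conditional distribution of a response given the other visits. A tree can be wrong by a large amount on a small leaf, whereas Fisher information describes only small shifts.

**Limitations.** The results describe what is statistically attainable. Algorithm 1 calls its base estimator exponentially many times in $H$, and we do not obtain a convergence rate for the boosting procedure of Olaniran et al. (2026). The number of visits is fixed, the design law is known, and the loss concerns the population regression function. Assumption 3 excludes continuous predictors that are constant within subjects. It can also fail when many predictors are correlated across visits.

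## 6 Conclusion

With a smooth likelihood, a bounded class satisfying the entropy condition, and weakly dependent predictors, each longitudinal measurement is worth one independent record in which the subject's other means are known. This holds to first order in minimax risk and requires no smoothness of the regression function.

## Appendix A Proofs

Constants $C$ may change between occurrences. They may depend on fixed parameters such as $\delta$ and $A$, but not on $n$, $f$ or the anchor. All remainder terms are uniform in the same sense.

### A.1 Auxiliary results

Let $P_f$ be the law of one unit. In all three experiments,
$$\chi^2(P_f\|P_{f'})\le C\|f-f'\|^2.\tag{A1}$$
For a subject or a record, this follows from the mean value theorem and Assumption 1(ii). It passes to marginals by data processing, and to products of $m$ factors because $\|f-f'\|$ is bounded.

We also use Markov's inequality in the following form. If $\mathbb E\|\hat a-f\|^2\le R\le C\tau^2$, then
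$$\mathbb P(\|\hat a-f\|^2\le R+\eta\tau^2)\ge\eta/(C+\eta).\tag{A2}$$

**Lemma 1** (Validation) *Let $\hat a$ minimise the squared error on $h$ units among $L$ fixed $\Theta$-valued functions. For $\eta\in(0,1]$ and $s>0$, with probability at least $1-2e^{-s}$,*
$$\|\hat a-f\|^2\le(1+\eta)\min_a\|a-f\|^2+\frac{C(\log L+s)}{\eta h}.$$

*Proof* Let $\Delta_a$ be the squared error of $a$ on one unit minus that of $f$. Then $\mathbb E\Delta_a=\|a-f\|^2$ and $|\Delta_a|\le C\sum_j|(a-f)(x_j)|(1+|y_j|)$. Assumption 1(i) gives $\mathbb E\Delta_a^2e^{\lambda_0|\Delta_a|}\le C\|a-f\|^2$ for some $\lambda_0>0$. Hence
$$\log\mathbb Ee^{\lambda\Delta_a}\le(\lambda+C\lambda^2)\|a-f\|^2\qquad(|\lambda|\le\lambda_0).$$
Apply Chernoff's bound with $|\lambda|$ a small multiple of $\eta$, and take a union bound. With the stated probability, every sample mean of $\Delta_a$ is within $\frac\eta3\|a-f\|^2+C(\log L+s)/(\eta h)$ of its expectation. Comparing $\hat a$ with the best candidate proves the claim. □

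In particular, least squares over a $\tau$-net, using a fixed fraction of $n$ units, gives a pilot with
$$\mathbb P\{\|f_0-f\|^2>C_1\tau^2(1+s/H)\}\le2e^{-s}\qquad(s>0).\tag{A3}$$
The minimax risks of the three experiments are therefore $O(\tau^2)$ at sample sizes proportional to $n$.

**Lemma 2** (Localisation) *For $\delta>0$ and sufficiently large $A$,*
$$R_{n'+\delta n}(\mathcal F)\le\sup_gR_{n'}(\mathcal F_g)+o(\tau^2).$$
*The same holds for $R^{\rm dec}$ in the additive model.*

*Proof* Compute a pilot $g$ from $\delta n$ units and take $A^2\ge2C_1$. Apply a nearly minimax estimator for $\mathcal F_g$ to the other units. Project it onto the convex set of $\Theta$-valued functions within $A\tau$ of $g$. If $f\in\mathcal F_g$, projection does not increase the loss. Otherwise the loss is at most $4\|g-f\|^2$, and by (A3) this event contributes $O(\tau^2e^{-H})$ to the risk. □

**Lemma 3** (Shuffled lists) *Take $n$ independent copies of $(O_1,\dots,O_m)$ and shuffle the $m$ lists independently. The Kullback–Leibler divergence of the result from the product of its $mn$ marginals is at most $\sum_{j\ge2}\{1+\chi(O_j;O_{<j})\log(n+1)\}$.*

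*Proof* The divergence is the sum over $j$ of the mutual information between list $j$ and the earlier lists. Replacing the earlier lists by the $n$ unshuffled copies of $O_{<j}$ can only increase each term.

Let $1=\lambda_0\ge\lambda_1\ge\cdots$ be the singular values of the conditional expectation operator between $O_j$ and $O_{<j}$, so that $\sum_k\lambda_k^2=\chi(O_j;O_{<j})$. We may assume that this sum is finite. Theorem 1 of Jiao et al. (2025), with equal sample sizes, states that the likelihood ratio of two such samples against independence has second moment $a_n$, the coefficient of $s^n$ in $\prod_{k\ge0}(1-s\lambda_k^2)^{-1}$. The mutual information is at most $\log a_n$. By convexity, for $0<s<1$,
$$\log a_n\le-n\log s-\sum_k\lambda_k^2\log(1-s).$$
Take $s=n/(n+1)$. □

### A.2 Proof of the amplification theorem

*Proof of Theorem 2* Fix $f\in\mathcal G$. Let $\phi(S)\in[0,1]$ be the probability that the base estimator has loss at most $r$ on the sample $S$. For $t\in(0,1/2)$, let $T_f\phi(S)$ be the mean of $\phi$ after each unit of $S$ is independently replaced, with probability $t$, by a draw from $P_f$.

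Corollary 1.11 of Mossel et al. (2013) states that $\|T_f\phi\|_{\beta'}\ge\|\phi\|_\beta$ whenever $\beta'<\beta<1$ and $1-t\le(1-\beta)/(1-\beta')$. The norms are taken under the product law. Their statement concerns positive functions on finite spaces. It extends to our $\phi$ by adding a small constant, conditioning on finite product partitions, and passing to the limit.

Taking $\beta=-\beta'=t/2$ gives
$$\mathbb E(T_f\phi)^{-t/2}\le(\mathbb E\phi^{t/2})^{-1}\le(\mathbb E\phi)^{-1}\le e^{cH}.$$
If $c\le t^2/4$, Markov's inequality shows that $T_f\phi(S)\ge e^{-tH}$ except with probability $e^{-t^2H/4}$.

The algorithm resamples under $f_0$. The Cauchy–Schwarz inequality, applied jointly to the replacement indicators and the new units, gives
$$(T_f\phi)^2\le T_{f_0}\phi\cdot\{1+t\chi^2(P_f\|P_{f_0})\}^{n'}.$$
By (A3), $\|f_0-f\|^2\le2C_1\tau^2$ except with probability $2e^{-H}$. Outside these two exceptional events, (A1) gives $T_{f_0}\phi(S)\ge e^{-C_2tH}$. Take $L=\lceil He^{C_2tH}\rceil$. At least one run then has loss at most $r$, except with further probability $e^{-H}$.

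Apply Lemma 1 with accuracy $\sqrt t$ and $s=tH$. For large $n$, outside an event $E$ of probability at most $6e^{-t^2H/4}$,
$$\|\hat f-f\|^2\le(1+\sqrt t)\min(r,2C_1\tau^2)+C\sqrt t\,\tau^2\le r+C_3\sqrt t\,\tau^2.$$
The constant $C_3$ does not depend on $t$. Choose $t$ with $C_3\sqrt t\le\eta/2$.

The list always contains $f_0$. Thus (A3) and Lemma 1 with accuracy one give $\mathbb P\{n\|\hat f-f\|^2>C_4(H+s)\}\le4e^{-s}$, where we may take $C_4\ge1$. Put $c=t^2/(16C_4)$. By the Cauchy–Schwarz inequality,
$$\mathbb E\big[e^{cn\|\hat f-f\|^2}\mathbb 1_E\big]\le Ce^{cC_4H-t^2H/8}\le1$$
for large $n$. The full expectation is therefore at most $2e^{cn(r+\eta\tau^2/2)}$. Since $H\to\infty$, this proves (5). □

### A.3 Proofs of the decoupling results

Fix $A$ and $g$, and write $e_f=f-g$. In Lemmas 4 and 5, expectations are taken under $f=g$. Let $s_j=\partial_j\log p(\mathbf y\mid g(\mathbf x),z)$ and $J_{jl}=\mathbb E(s_js_l\mid\mathbf x,z)$. The information shared between visits is the symmetric bilinear form
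$$\Gamma(e,e')=\sum_{j\ne l}\mathbb E\{J_{jl}\,e(x_j)e'(x_l)\}.$$

**Lemma 4** (Consequences of weak dependence)

*(a) For $j\ne l$, $\mathbb E\,e_f(x_j)^2e_{f'}(x_l)^2=o(\tau^2)$ uniformly over $f,f'\in\mathcal F_g$.*

*(b) The class $\mathcal F_g$ has a partition into $e^{o(H)}$ pieces. For each piece there is a number $\Gamma_0$ such that $\Gamma(e_f,e_{f'})=\Gamma_0+o(\tau^2)$ for all $f,f'$ in that piece.*

*Proof* (a) For $\iota>0$, the product is at most
$$\iota^2\{e_f(x_j)^2+e_{f'}(x_l)^2\}+C\,\mathbb 1\{|e_f(x_j)|>\iota,\ |e_{f'}(x_l)|>\iota\}.$$
Each of the two events has probability at most $mA^2\tau^2/\iota^2$. Apply Assumption 3(ii), and then let $\iota\to0$.

(b) The $J_{jl}$ are bounded and $\mu_j\le m\mu$. Hence $\Gamma$ defines a self-adjoint operator on $L_2(\mu)$ with norm at most $C$. By Assumption 3(i), its squared Hilbert–Schmidt norm is $o(H)$. The eigenfunctions whose eigenvalues exceed $\beta$ in modulus therefore span a space of dimension $d\le o(H)/\beta^2$.

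Partition the ball of radius $A\tau$ in this space into at most $(1+4A/\beta)^d$ cells of diameter at most $\beta\tau$. Group the functions $f$ by the cell containing the projection of $e_f$. Within a group, $\|\Gamma(e_f-e_{f'})\|\le C\beta\tau$, so the bilinear form varies by at most $C\beta\tau^2$. Let $\beta\to0$ sufficiently slowly. □

Let $\ell_f$ and $\ell_f^*$ be the likelihood ratios of $f$ to $g$ for one mixed unit and one decoupled unit. The next lemma is the central step.

**Lemma 5** (Replacing one subject) *Fix an integer $\kappa\ge2$. Let $\mathcal G$ be a finite subset of one piece from Lemma 4. Uniformly over probability measures $\pi$ on $\mathcal G^\kappa$,*
$$\mathbb E\Big(\int\prod_{k=1}^\kappa\ell_{f_k}\,d\pi\Big)^{1/\kappa}=\mathbb E\Big(\int\prod_{k=1}^\kappa\ell^*_{f_k}\,d\pi\Big)^{1/\kappa}+o(\tau^2).$$

*Proof* For a tuple $(f_1,\dots,f_\kappa)$, put $t_{jk}=e_{f_k}(x_j)$ and $\mathbf t_j=(t_{jk})_k$. Regard $M=\prod_k\ell_{f_k}$ as a function of $(\mathbf t_1,\dots,\mathbf t_m)$. It equals one at zero. Its derivatives up to order three are bounded by $\bar\Lambda=C\Lambda_{g(\mathbf x)}^\kappa$, which has bounded conditional moments of every order given $(\mathbf x,z)$.

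Let $M_j$ be $M$ with every block except $\mathbf t_j$ set to zero. Define
$$\xi=\int(M-1)\,d\pi,\qquad\xi_j=\int(M_j-1)\,d\pi,\qquad\zeta=\xi-\sum_j\xi_j.$$
We shall prove that
$$\mathbb E(1+\xi)^{1/\kappa}-1=\sum_j\{\mathbb E(1+\xi_j)^{1/\kappa}-1\}+o(\tau^2).\tag{A4}$$

*Moment estimates.* For any two tuples and $j\ne l$, Lemma 4(a) and the Cauchy–Schwarz inequality give
$$\mathbb E|\mathbf t_j|^2=O(\tau^2),\qquad\mathbb E|\mathbf t_j|^2|\mathbf t'_l|^2=o(\tau^2),\qquad\mathbb E|\mathbf t_j|^2|\mathbf t'_l|=o(\tau^2).\tag{A5}$$
Taylor's theorem gives $|M_j-1|\le C\bar\Lambda|\mathbf t_j|$ and $|M_j-1-s_j\sum_kt_{jk}|\le C\bar\Lambda|\mathbf t_j|^2$. For two tuples it follows that
$$\sum_{j\ne l}\mathbb E(M_j-1)(M'_l-1)=\sum_{k,k'}\Gamma(e_{f_k},e_{f'_{k'}})+o(\tau^2).$$
Integrating over $\pi$, and using Jensen's inequality for the squares, we obtain
$$\mathbb E\xi_j^2=O(\tau^2),\qquad\mathbb E\xi_j^2\xi_l^2=o(\tau^2)\ \ (j\ne l),\qquad\sum_{j\ne l}\mathbb E\xi_j\xi_l=\kappa^2\Gamma_0+o(\tau^2).\tag{A6}$$

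Let $\Delta=M-1-\sum_j(M_j-1)$. Telescoping twice gives
$$\Delta=\sum_{j<l}\int_0^1\!\!\int_0^1\mathbf t_j^\top\,\partial_j\partial_lM(\mathbf t_1,\dots,\mathbf t_{j-1},a\mathbf t_j,\mathbf 0,\dots,\mathbf 0,b\mathbf t_l,\mathbf 0,\dots,\mathbf 0)\,\mathbf t_l\,da\,db.$$
Consequently,
$$|\Delta|\le C\bar\Lambda\sum_{j\ne l}|\mathbf t_j||\mathbf t_l|,\qquad\Big|\Delta-\sum_{j<l}\mathbf t_j^\top\partial_j\partial_lM(\mathbf 0)\,\mathbf t_l\Big|\le C\bar\Lambda\sum_{j\ne l}|\mathbf t_j|^2|\mathbf t_l|.$$
The conditional mean of $\partial^2M(\mathbf 0)/\partial t_{jk}\partial t_{lk'}$ is $J_{jl}$ if $k\ne k'$. It is zero if $k=k'$, because a density integrates to one. Hence $\mathbb E\Delta=\sum_{k<k'}\Gamma(e_{f_k},e_{f_{k'}})+o(\tau^2)$. Since $\zeta=\int\Delta\,d\pi$,
$$\mathbb E\zeta=\binom\kappa2\Gamma_0+o(\tau^2),\qquad\mathbb E\zeta^2=o(\tau^2).\tag{A7}$$

*Cancellation of the quadratic terms.* For $a\ge-1$, write
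$$(1+a)^{1/\kappa}=1+\frac a\kappa-\frac{\kappa-1}{2\kappa^2}a^2+\rho(a).$$
By (A6) and (A7), the polynomial part contributes
$$\frac1\kappa\binom\kappa2\Gamma_0-\frac{\kappa-1}{2\kappa^2}\,\kappa^2\Gamma_0+o(\tau^2)=o(\tau^2)$$
to the difference between the two sides of (A4).

*Additivity of the remainder.* The terms $\mathbb E\rho(\xi_j)$ may have order $\tau^2$, so they must be kept. We have $|\rho(a)|\le C\min(a^2,|a|^3)$. Also, $\rho(a)/a^2$ is continuous, with finite limits at zero and infinity. It follows that, for every $\iota>0$ and $a,b\ge-1$,
$$|\rho(a)-\rho(b)|\le\iota(a^2+b^2)+C_\iota(a-b)^2.\tag{A8}$$
Indeed, the first term suffices when $a/b$ is close enough to one, and the second suffices otherwise.

Let $j_*$ maximise $|\xi_j|$. On the event $|\xi_{j_*}|\le\iota$,
$$\Big|\rho(\xi)-\sum_j\rho(\xi_j)\Big|\le C\iota\sum_j\xi_j^2+C\zeta^2.$$
On its complement, $\sum_{l\ne j_*}\xi_l^2\le\iota^{-2}\sum_{j\ne l}\xi_j^2\xi_l^2$. Applying (A8) to $\xi$ and $\xi_{j_*}$ then bounds the same quantity by
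$$C\iota\sum_j\xi_j^2+C_\iota\Big(\zeta^2+\sum_{j\ne l}\xi_j^2\xi_l^2\Big).$$
Its expectation is thus at most $C\iota\tau^2+o(\tau^2)$. Since $\iota$ is arbitrary, (A4) follows.

*The decoupled unit.* The same argument applies to $\prod_k\ell^*_{f_k}$, with $\mathbf t_j$ evaluated in the record of visit $j$. The envelope is now a product of $m$ envelopes. The records are independent, so (A5) holds and the scores of different visits are conditionally uncorrelated. Thus (A4) holds again, with zero in place of $\Gamma_0$ in the calculation. Under $f=g$ a record has the law of a subject, so each $\xi_j$ has the same law in both experiments. The sums on the right of (A4) therefore coincide. □

**Lemma 6** (Local comparison) *Let $R$ and $R'$ denote the risks of the mixed experiment and of the decoupled experiment anchored at $g$, in either order. For $\delta\in(0,1)$, uniformly in $g$ and $n'\le n$,*
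$$R'_{n'+\delta n}(\mathcal F_g)\le R_{n'}(\mathcal F_g)+o(\tau^2).$$

*Proof* Fix $\eta\in(0,1)$ and let $c$ be given by Theorem 2. Put $R=R_{n'}(\mathcal F_g)$. The estimator $g$ shows that $R\le A^2\tau^2$. Take a $\gamma\tau$-net contained in $\mathcal F_g$, of log-cardinality at most $C_\gamma H$. Let $\mathcal G$ be its non-empty intersection with a piece from Lemma 4.

*Reduction to finitely many estimates.* Project a nearly minimax estimator in the first experiment onto the convex hull of $\mathcal G$. Replace the result by the average of $\nu$ independent draws from $\mathcal G$, using its convex weights as probabilities. This is Maurey's sampling argument (Pisier 1981), and it adds at most $A^2\tau^2/\nu$ to the risk. For a large fixed $\nu$, the risk on $\mathcal G$ is at most $R+\eta\tau^2$.

The set $\mathcal A\supset\mathcal G$ of all such averages satisfies $\log|\mathcal A|\le\nu C_\gamma H$. Put $r=R+2\eta\tau^2$, and call an estimate successful if its loss is at most $r$. By (A2), the success probability is at least a constant $c_0>0$ for every $f\in\mathcal G$.

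*Replacement of the subjects.* Fix a prior $\Pi$ on $\mathcal G$. For a positive vector $\mathbf L=(L_f)_{f\in\mathcal G}$, define
$$B_a(\mathbf L)=\sum_{f\in\mathcal G:\,\|f-a\|^2\le r}\Pi_fL_f,\qquad\Phi(\mathbf L)=\Big\{\sum_{a\in\mathcal A}B_a(\mathbf L)^\kappa\Big\}^{1/\kappa}.$$
If $\mathbf L$ is the vector of likelihood ratios of the whole sample, the best Bayes success probability over $\mathcal A$ is $\mathbb E_g\max_aB_a(\mathbf L)$. It lies between $|\mathcal A|^{-1/\kappa}\mathbb E_g\Phi(\mathbf L)$ and $\mathbb E_g\Phi(\mathbf L)$.

Let $\boldsymbol\ell$ and $\boldsymbol\ell'$ be the likelihood-ratio vectors of one unit in the first and second experiments. Products of vectors are taken coordinatewise. For fixed $\mathbf L$, expanding the $\kappa$th powers gives
$$\{\Phi(\mathbf L\boldsymbol\ell)/\Phi(\mathbf L)\}^\kappa=\int\prod_k\ell_{f_k}\,d\pi,$$
where $\pi$ is a probability measure on $\mathcal G^\kappa$ that does not depend on $\boldsymbol\ell$. Convexity gives $\mathbb E_g\Phi(\mathbf L\boldsymbol\ell')\ge\Phi(\mathbf L)$. Lemma 5 therefore yields
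$$\mathbb E_g\Phi(\mathbf L\boldsymbol\ell)\le\{1+o(\tau^2)\}\,\mathbb E_g\Phi(\mathbf L\boldsymbol\ell'),$$
uniformly in $\mathbf L$ and $\Pi$. Replace the $n'$ units one at a time, conditioning on the others. For every prior, the Bayes success probability in the second experiment is then at least
$$c_0\exp\{-\nu C_\gamma H/\kappa-o(H)\}.$$
The success-probability vectors of randomised estimators form a convex subset of $[0,1]^{\mathcal G}$. By the minimax theorem, some estimator attains at least half this bound at every $f\in\mathcal G$.

*Extension to $\mathcal F_g$.* Choose a piece uniformly at random and use its estimator. This costs a factor $e^{-o(H)}$ and covers the whole net. For $f\in\mathcal F_g$, let $f'$ be a nearest net point. By (A1) and the Cauchy–Schwarz inequality, every event $E$ satisfies $\mathbb P_f(E)\ge\mathbb P_{f'}(E)^2e^{-C\gamma^2H}$. The loss at $f$ is therefore at most $(\sqrt r+\gamma\tau)^2$ with probability at least
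$$\exp\{-C\gamma^2H-2\nu C_\gamma H/\kappa-o(H)\}.$$
Choose first $\gamma$ small and then $\kappa$ large. For large $n$, the loss is at most $R+3\eta\tau^2$ with probability at least $e^{-cH}$. Theorem 2 and Jensen's inequality give $R'_{n'+\delta n}(\mathcal F_g)\le R+4\eta\tau^2$. Since $\eta$ is arbitrary, the lemma follows. □

*Proof of Theorem 1* Lemma 6 gives
$$R^*_{(1+\delta)n}\le\sup_gR_n(\mathcal F_g)+o(\tau^2)\le R_n(\mathcal F)+o(\tau^2).$$
In the other direction, apply Lemma 2 and then Lemma 6, each with $\delta/2$:
$$R_n(\mathcal F)\le\sup_gR_{(1-\delta/2)n}(\mathcal F_g)+o(\tau^2)\le R^*_{(1-\delta)n}+o(\tau^2).\qquad\square$$

*Proof of Corollary 1* The upper bound follows from $R^*_{n'}\le R^{\rm dec}_{n'}(\mathcal F)$. For the lower bound, Lemma 2 gives $R^{\rm dec}_{(1+\delta)n}(\mathcal F)\le R^*_{(1+\delta/2)n}+o(\tau^2)$, and Theorem 1 applies with $\delta/2$. □

*Proof of Corollary 2* For each likelihood in the net, compute a nearly minimax estimator from $(1-\delta/2)n$ subjects. Some member of the net has sample laws within $1/n$ of the true ones in total variation, uniformly in $f$. The loss is bounded and $1/n=o(\tau^2)$. Under the true likelihood, the estimator of that member therefore has risk at most $R_{(1-\delta/2)n}(\mathcal F)+o(\tau^2)$.

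Select among the estimators using the remaining subjects. Integrating Lemma 1, with its accuracy tending to zero slowly, shows that selection costs $o(\tau^2)$. Finally, Lemmas 2 and 6 with $\delta/4$ give $R_{(1-\delta/2)n}(\mathcal F)\le R^*_{(1-\delta)n}+o(\tau^2)$. □

### A.4 Proofs of the results on subject labels

*Proof of Theorem 3* By Lemma 3, the shuffled data have divergence $o(H)$ from the marginal experiment, uniformly in $f$.

For the upper bound, take a nearly minimax estimator based on $(1-\delta)n$ marginal units. Apply (A2) and Theorem 2, and run the resulting estimator on the shuffled data. By (6), its risk is at most $R^{\rm marg}_{(1-\delta)n}(\mathcal F)+2\eta\tau^2+o(\tau^2)$, for any $\eta$. In particular, $R_n^{\rm blind}(\mathcal F)=O(\tau^2)$.

For the lower bound, (A2) gives a blind estimator whose loss is at most $R_n^{\rm blind}(\mathcal F)+2\eta\tau^2$ with probability at least a constant $c_0$. Data processing applied to this event shows that its probability in the marginal experiment is at least $\exp[-\{o(H)+\log2\}/c_0]=e^{-o(H)}$. Apply Theorem 2 and let $\eta\to0$. □

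*Proof of Proposition 1* Use half of the reserved subjects to obtain a pilot $g$ satisfying (A3), and write $e=f-g$. On the other half, let $\alpha_l$ be the mean residual at visit $l$, truncated to $\Theta-\Theta$. Conditionally on the reserved subjects, (7) becomes
$$\tilde y_j=f(x_j)+a_j+v_j,\qquad a_j=\sum_{l\ne j}\frac{W_{jl}}{W_{jj}}\{e(x_l)-\alpha_l\},\qquad v_j=\frac{(\mathbf W\mathbf u)_j}{W_{jj}}.$$
The variable $a_j$ is bounded and independent of $x_j$. The vector $\mathbf v$ is non-degenerate Gaussian, independent of $\mathbf x$, with $\operatorname{Var}v_j=1/W_{jj}$.

With $a_j'$ an independent copy of $a_j$, the $\chi^2$-divergence of $(x_j,\tilde y_j)$ from model (3) is
$$\mathbb Ee^{W_{jj}a_ja_j'}-1\le C\{(\mathbb Ea_j)^2+(\mathbb Ea_j^2)^2\}.$$
Its average over the reserved subjects is $O(n^{-1}+\tau^4)$.

We next bound the dependence measure in Lemma 3. Given the predictors of any subset of visits, the density of the corresponding errors $a_j+v_j$ is a Gaussian mixture with bounded shifts. At a point $\mathbf s$, it is within a factor $Ce^{C|\mathbf s|}$ of the centred Gaussian density. Let $\boldsymbol\Sigma$ be the covariance of $(v_1,\dots,v_j)$, and let $\boldsymbol\Sigma_0$ be its block-diagonal part for the split between $v_j$ and $v_{<j}$. Then
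$$\chi\big((x_j,\tilde y_j);(x_l,\tilde y_l)_{l<j}\big)\le C\int\exp\{C|\mathbf s|-\tfrac12\mathbf s^\top(2\boldsymbol\Sigma^{-1}-\boldsymbol\Sigma_0^{-1})\mathbf s\}\,d\mathbf s.$$
The matrix $2\boldsymbol\Sigma_0-\boldsymbol\Sigma$ is the covariance of $(v_{<j},-v_j)$, so it is positive definite. Hence so is $2\boldsymbol\Sigma^{-1}-\boldsymbol\Sigma_0^{-1}$, and the integral is a finite constant.

The Kullback–Leibler divergence of the shuffled pairs from model (3) is the divergence in Lemma 3 plus the sum of the marginal divergences. Its expectation is $O(\log n+n\tau^4)=o(H)$. Model (3) itself satisfies Assumption 1. Amplify a nearly minimax estimator based on $(1-\delta)n$ of its units, using (A2) and Theorem 2 with $\delta/2$ and $\eta/3$. Inequality (6), averaged over the reserved subjects, completes the proof. □

### A.5 Proofs of the sharpness results

*Proof of Proposition 2* The score is $\mathbb E(\boldsymbol\varepsilon\mid\mathbf u)/\sigma^2$, so the information matrix is
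$$\mathbf J=\sigma^{-2}\mathbf I-\sigma^{-4}\,\mathbb E\{\operatorname{Var}(b\mid\mathbf u)\}\,\mathbf 1\mathbf 1^\top.$$
It is positive definite, being the information of a location family. Its inverse is a random-intercept covariance matrix, which defines the Gaussian model. Since $b$ is non-degenerate, $w:=J_{11}<\sigma^{-2}$.

Fix $w'\in(w,\sigma^{-2})$. Since $b$ is bounded, the density of $u_j$ given $\mathbf u_{-j}$ is at most $Ce^{-w'u_j^2/2}$. The Hellinger affinity $\rho_1$ between records with $f(x_j)=0$ and $f(x_j)=h$ is therefore at most $Ce^{-w'h^2/8}$. Fix $h$ large enough that we can choose $\rho_2$ with $\rho_1<\rho_2<e^{-wh^2/8}$.

Let $K\to\infty$ with $K=o(n)$, and take $K$ disjoint intervals of length $\lambda/(mn)$. Let $\mathcal F$ consist of the functions equal to $0$ or $h$ on each interval and to zero elsewhere. These are single trees, and Assumptions 2 and 3 hold with $\tau^2=K/n$.

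In the decoupled experiment, the number $\nu$ of records whose own predictor falls in a given interval is binomial. In the given model, the likelihood-ratio test for that interval errs with probability at most $\rho_1^\nu$. Corollary 1 gives
$$\limsup_nR_n(\mathcal F)/\tau^2\le(\lambda h^2/m)\,e^{-(1-\delta)\lambda(1-\rho_1)}.$$
In the Gaussian model, put independent uniform priors on the $K$ values. The Bayes testing error for an interval is $\mathbb P\{\mathcal N(0,1)>h\sqrt{\nu w}/2\}\ge c\rho_2^\nu$, with $c>0$ independent of $\nu$ and $\lambda$. The Bayes squared error is at least $h^2/4$ times the testing error. Corollary 1 now gives
$$\liminf_nR_n(\mathcal F)/\tau^2\ge\{c\lambda h^2/(4m)\}\,e^{-(1+\delta)\lambda(1-\rho_2)}.$$
Choose $\delta$ with $(1+\delta)(1-\rho_2)<(1-\delta)(1-\rho_1)$, and then take $\lambda$ large. □

*Proof of Proposition 3* Let $K=\lfloor n^{1/3}\rfloor$ and $\tau^2=K/n$. Divide $[0,1]$ into $K$ equal intervals. Each subject chooses one uniformly and draws its $m$ predictors independently and uniformly from it. Then $\iint q_{jl}^2\,d\mu_j\,d\mu_l=K=H$. Assumption 3(ii) holds because $q_{jl}\le K=o(\tau^{-2})$.

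Let the intercept have variance $D$, and let $\mathcal F$ consist of the functions equal to $0$ or $h=\sqrt D\,\tau$ on each interval. Changing one value gives a sample divergence of
$$\frac nK\cdot\frac{h^2}{2(D+\sigma^2/m)}\le\frac12.$$
By Pinsker's inequality, the average testing error for each interval is at least $1/4$. Assouad's argument gives $R_n(\mathcal F)\ge D\tau^2/16$.

In model (3), the noise variance is at most $2\sigma^2$. Taking interval means gives $R^{\rm dec}_{n/2}(\mathcal F)\le5\sigma^2\tau^2$ for large $n$. Choose $D\ge80B\sigma^2$. □

## References

Ahlswede R, Gács P, Körner J (1976) Bounds on conditional probabilities with applications in multi-user communication. Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete 34:157–177

Bai Z, Hsing T (2005) The broken sample problem. Probability Theory and Related Fields 131:528–552

Brown LD, Low MG (1996) Asymptotic equivalence of nonparametric regression and white noise. Annals of Statistics 24:2384–2398

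Brown LD, Zhang CH (1998) Asymptotic nonequivalence of nonparametric experiments when the smoothness index is 1/2. Annals of Statistics 26:279–287

Chatterjee S (2006) A generalization of the Lindeberg principle. Annals of Probability 34:2061–2076

Chen K, Fan J, Jin Z (2008) Design-adaptive minimax local linear regression for longitudinal/clustered data. Statistica Sinica 18:515–534

Ghosal S, van der Vaart AW (2001) Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. Annals of Statistics 29:1233–1263

Grama I, Nussbaum M (1998) Asymptotic equivalence for nonparametric generalized linear models. Probability Theory and Related Fields 111:167–214

Hajjem A, Bellavance F, Larocque D (2014) Mixed-effects random forest for clustered data. Journal of Statistical Computation and Simulation 84:1313–1328

Ibragimov IA, Has'minskii RZ (1981) Statistical Estimation: Asymptotic Theory. Springer, New York

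Jiao S, Wu Y, Xu J (2025) The broken sample problem revisited: proof of a conjecture by Bai-Hsing and high-dimensional extensions. arXiv:2503.14619

Korada SB, Montanari A (2011) Applications of the Lindeberg principle in communications and statistical learning. IEEE Transactions on Information Theory 57:2440–2450

Li K (2026) Generalized deep regression for repeated measurements. arXiv:2609.25605

Li S, Cai TT, Li H (2022) Inference for high-dimensional linear mixed-effects models: a quasi-likelihood approach. Journal of the American Statistical Association 117:1835–1846

Lin X, Carroll RJ (2000) Nonparametric function estimation for clustered data when the predictor is measured without/with error. Journal of the American Statistical Association 95:520–534

Lin X, Carroll RJ (2006) Semiparametric estimation in general repeated measures problems. Journal of the Royal Statistical Society: Series B 68:69–88

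Liu J, van Handel R, Verdú S (2018) Second-order converses via reverse hypercontractivity. arXiv:1812.10129

Mossel E, Oleszkiewicz K, Sen A (2013) On reverse hypercontractivity. Geometric and Functional Analysis 23:1062–1097

Olaniran OR, Ajibade SK, Aderoju SA, Bolakale A, Alharbi NM (2026) Mixed-effects extreme gradient boosting for high-dimensional longitudinal data with continuous outcomes. Research Square preprint. https://doi.org/10.21203/rs.3.rs-11734147/v1

Pisier G (1981) Remarques sur un résultat non publié de B. Maurey. Séminaire d'Analyse Fonctionnelle 1980–1981, exposé 5. École Polytechnique, Palaiseau

Sela RJ, Simonoff JS (2012) RE-EM trees: a data mining approach for longitudinal and clustered data. Machine Learning 86:169–207

Sigrist F (2022) Gaussian process boosting. Journal of Machine Learning Research 23(232):1–46

Wang N (2003) Marginal nonparametric kernel regression accounting for within-subject correlation. Biometrika 90:43–52

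Yang Y (2001) Nonparametric regression with dependent errors. Bernoulli 7:633–655

Yang Y, Barron A (1999) Information-theoretic determination of minimax rates of convergence. Annals of Statistics 27:1564–1599
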